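# Lossless rounding: Optimally accurate decision trees with complexity guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree should be accurate, and it should reach its decisions with few and cheap tests. Known approximation algorithms bound the expected test cost relative to trees that classify perfectly or obey a fixed stopping rule. The few that compete with trees that make errors give up some accuracy. In this paper we show that no accuracy has to be given up. We consider $n$ objects with arbitrary, possibly contradictory labels from $k$ classes, and multi-way tests with non-uniform costs. Given a budget $B$, our polynomial-time algorithm returns two trees and the bias of a coin that chooses between them. The resulting error is at most that of the best tree of expected cost $B$, and the expected cost is $O(k\log n)\,B$. For fixed $k$ this factor is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the cost-complexity objective a single tree suffices, and the approximation factor falls entirely on the complexity term. We also match the optimal entropy or Gini index, for any number of classes, at expected cost $O(\log^2 n)\,B$. The results rest on a linear program over triples of objects, and on a rounding scheme that reproduces every fractional prediction of the program exactly.

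## 1 Introduction

Decision trees are used where predictions must be both good and easy to follow. The two goals conflict, since more tests give better predictions but longer and costlier explanations. A natural measure of complexity is the expected cost of the tests applied to an object, which for unit costs is the expected depth.

Zhang and Gionis (2022) set out to obtain accurate trees with a guarantee on this measure. They add a regularizer to the impurity criteria of CART and C4.5, and prove a logarithmic approximation for the expected cost among trees whose leaves are all pure or small. They describe their task as a bi-criteria problem, but only one criterion enters their theorem. Accuracy is controlled by a tuned parameter and assessed in experiments. Moreover, the benchmark trees must keep splitting noisy nodes, so they can be much more expensive than a tree that simply accepts a few errors.

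We study the bi-criteria problem itself. *Given a budget $B$, can we efficiently be as accurate as the best tree of expected cost $B$, while spending not much more than $B$?*

We allow no slack in accuracy, because on noisy data a small slack can erase the entire value of the tests. If a single leaf has error 40% and the best affordable tree has error 37%, then the single leaf is already within a factor 1.1 of optimal. The difficulty is that we do not know which objects the best tree misclassifies. There is thus no prescribed set of pairs to separate, as there is in the covering arguments used for perfect classification.

We answer the question affirmatively, provided that the classifier may toss one coin. Our contributions are the following.

- We give a polynomial-size linear relaxation of decision trees. For a fixed number of classes, the predictions of *every* feasible solution are realized exactly by a random tree, at $O(\log n)$ times the budget.
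- We obtain a mixture of two trees that matches the optimal error at $O(k\log n)$ times the budget. We also obtain a short list of ordinary trees that serves all values of the cost-complexity parameter, with no loss in the error term.
- For impurity functions that decompose into concave terms, including entropy and Gini index, we match the optimal impurity at $O(\log^2 n)$ times the budget. Here the number of classes is arbitrary.

As in Zhang and Gionis (2022), the guarantees concern the given data. We make no claim about generalization or practical running time.

Section 2 reviews earlier work and Section 3 states the problem. The algorithm is described in Section 4 and analyzed in Section 5. Section 6 lists what remains open.

## 2 Related work

**Identification.** When no error is allowed, the expected cost can be approximated within $O(\log n)$, both for identifying objects (Gupta et al. 2017; Navidi et al. 2020) and for identifying classes (Cicalese et al. 2014, improving on Golovin et al. 2010). Zhuo and Nagarajan (2025) and Szyfelbein (2026) give simpler algorithms with small constants for the former problem. Zhang and Gionis (2022) add early termination and an impurity term. Our problem contains class identification as its zero-error case.

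**Trees that make errors.** The closest results all relax the error. Nan et al. (2015) come within $O(\log n)$ of the worst-case cost of the best tree of error $\varepsilon$, but the error bound for their own tree is $k(k-1)\varepsilon$ times its number of leaves. Chen et al. (2017), in a model with independently corrupted tests, compete with policies whose error is smaller by a polylogarithmic factor. Saettler et al. (2017) use randomized rounding for oblivious trees, and lose a constant factor in the number of errors. Heuristics for the sum of test and misclassification costs were proposed by Turney (1995) and Ling et al. (2004). We know of no earlier polynomial-time algorithm with a polylogarithmic cost guarantee that preserves an arbitrary error level.

**Top-down induction.** Accuracy guarantees for greedy induction are known under a weak-learning assumption (Kearns and Mansour 1999) or for product distributions (Blanc et al. 2020; Soltani Moakhar et al. 2026). We assume nothing about the data.

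**Techniques.** Our relaxation is a three-object variant of the pairwise constraints of the classical adversary method (see Ambainis et al. 2018). Charging progress to the logarithm of the number of remaining objects is standard in identification. Making such charges telescope across scales is familiar from tree embeddings (Fakcharoenphol et al. 2004; Chen et al. 2022). The exact rounding uses Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005; Huber 2016), the Bernoulli race (Dughmi et al. 2017), randomized telescoping sums (Rhee and Glynn 2015), and the angle doubling of phase estimation (Kitaev 1995).

## 3 Problem definition

An instance consists of a set $X$ of $n\ge2$ equally likely objects, a class $\ell(x)\in[k]$ for each object, and a set of tests. A test $e$ has a positive integer cost $c(e)$ and a known outcome $e(x)$ on each object. Different objects may agree on all tests, whether or not they have the same class. Thus repeated data points model non-uniform probabilities, and we do not assume realizability.

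For a tree $T$, let $c(T,x)$ be the total cost of the tests applied to $x$. The *expected cost* is $c(T)=\frac1n\sum_x c(T,x)$. The *error* $\operatorname{err}(T)$ is the fraction of objects whose leaf predicts a wrong class. A *random tree* is a distribution over trees, and its cost and error are the corresponding expectations. A *two-tree mixture* is a random tree supported on at most two trees.

**Problem 1 (Budgeted classification).** Given an instance and a budget $B>0$, minimize $\operatorname{err}(T)$ over trees with $c(T)\le B$.

**Decomposable impurity functions.** Let $\pi_a(S)$ be the proportion of class $a$ in $S\subseteq X$. Following Zhang and Gionis, we consider impurities that are sums over classes, and we set

$$
f(S)=\sum_{a\in[k]}\varphi_a(\pi_a(S)),\qquad \operatorname{imp}(T)=\sum_{\text{leaves }S}\frac{|S|}{n}f(S).
$$

We require each term $\varphi_a$ to be concave, whereas they require this of the sum. Entropy has $\varphi_a(\pi)=-\pi\log\pi$, and the Gini index has $\varphi_a(\pi)=\pi(1-\pi)$. For two classes, every concave impurity has this form.

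**Problem 2 (Budgeted impurity reduction).** Given an instance, an impurity $f$ as above and a budget $B>0$, minimize $\operatorname{imp}(T)$ over trees with $c(T)\le B$.

Both objectives can be made linear. Let each leaf carry a vector from a polytope $P$, write $T(x)$ for the vector that $x$ receives, and consider

$$
g_0-\frac1n\sum_x\langle g_x,T(x)\rangle. \tag{1}
$$

For Problem 1, let $P$ be the probability simplex on $[k]$, let $g_0=1$, and let $g_x$ be the indicator vector of $\ell(x)$. For Problem 2, Appendix B gives a cube $P=[0,1]^I$ of polynomial dimension and coefficients such that $\operatorname{imp}(T)$ is the minimum of (1) over all choices of leaf vectors.

In running times we count real arithmetic, elementary functions and uniform random draws at unit cost. The coefficients in (1) are taken to be rational. For entropy, rounding them to $b$ bits adds $\operatorname{poly}(n,k)2^{-b}$ to the impurity bound.

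## 4 Algorithm

We solve a linear program, use its solution to drive a random splitting process, and then decide when to stop and what to predict.

**The relaxation.** Discard all tests that cost more than $nB$, since a tree within budget applies them to no object. The variable $q_x\in P$ stands for the prediction on $x$, and $z_{x,e}\ge0$ for the event that test $e$ is applied to $x$. Write $b_x=\sum_e c(e)z_{x,e}$, and let $\|\cdot\|$ be the maximum norm. We minimize $g_0-\frac1n\sum_x\langle g_x,q_x\rangle$ subject to

$$
\frac1n\sum_x b_x\le B, \tag{2}
$$

$$
\|q_x-q_y\|\le\sum_{e:\,e(x)\ne e(y)}z_{w,e}+\sum_{e:\,e(x)\ne e(w)}z_{y,e}\qquad\text{for all }x,y,w\in X. \tag{3}
$$

This is a linear program of polynomial size. We denote its value by $\mathrm{LP}$.

Every tree with $c(T)\le B$ gives a feasible solution, with $q_x=T(x)$ and $z$ the indicators of the applied tests. Indeed, if $x$ and $y$ share a leaf, the left side of (3) is zero. Otherwise, take the first node at which $y$ or $w$ leaves the path of $x$. Its test is applied to all three objects, so it contributes 1 to one of the two sums. Hence $\mathrm{LP}$ is at most the optimum. Appendix A shows why pairs of objects would not suffice.

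From now on, fix a feasible solution $(q,z)$ and let $J=\lceil2\log_2n\rceil$. A *cell* is the set of objects at a node. To *complete* a cell means to split it by arbitrary non-constant tests for as long as possible. This costs at most $n^2B\le2^JB$ per object. By (3) with $w=x$, the vector $q_x$ is constant on each resulting cell.

**The splitting process.** Algorithm 1 grows a tree in continuous time. Time is an auxiliary parameter, distinct from cost.

> **Algorithm 1: Splitting process**
>
> 1. Start at time 0 with the single cell $X$.
> 2. In each cell $S$, give every test $e$ that is not constant on $S$ an independent exponential clock of rate $r_S(e)=\frac{2}{|S|}\sum_{w\in S}z_{w,e}$.
> 3. When a clock rings, split $S$ by its test and continue independently in the children.

A *run* on an object $x$ simulates only the path of $x$. Let $S_t$ be its cell at time $t$, and define

$$
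m_t=\frac1{|S_t|}\sum_{y\in S_t}q_y,\qquad H_t=\ln\frac n{|S_t|},\qquad R_t=\int_0^t\|m_{t'}-q_x\|\,dt'.
$$

A run observes $S_t$, $m_t$ and $H_t$. It does not know $q_x$, and $R_t$ appears only in the analysis.

For Problem 2 we will cut the growing tree at a random time. For Problem 1 we save a logarithmic factor by combining several runs, through the following two subroutines. Both refer to a fixed class $a$.

**Estimators.** For $0\le j<J$, the subroutine $\mathrm{Est}_j$ starts a fresh run and divides it into phases. Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first time $t$ with

$$
t-\sigma_i=100\cdot2^i\,(1+H_t-H_{\sigma_i}).
$$

This time exists because $H$ is a non-decreasing step function bounded by $\ln n$. The subroutine stops at $\sigma_{j+1}$ and returns the time average $Q_j$ of $m_t(a)$ over $[\sigma_j,\sigma_{j+1}]$. For $j\ge J$, it completes $X$ along the path of $x$ and returns $Q_j=q_x(a)$.

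**The gate.** The subroutine Gate starts a fresh run and maintains

$$
Y_t=\int_0^t\big(U_{t'}-m_{t'}(a)\big)\,dt'-H_t .
$$

Here $U_0=1$, and $U$ is halved whenever $Y$ reaches a positive integer for the first time. Note that $Y$ has no upward jumps. Call a cell *flat* if the largest value of $q_y(a)$ in it is at most twice the smallest. Let $\tau$ be the first time at which the cell is flat or $U_t=2^{-J}$. If the cell is not flat at time $\tau$, it is completed. The final cell is flat, and we denote its smallest and largest values by $h^-$ and $h^+$.

The gate also draws $\xi$ uniformly from $[0,1]$ at the start, and quits as soon as $U_t\le\xi$. It *passes* if $\xi<\min\{U_\tau,h^-\}$. Let $W_x(a)$ be the probability of passing on $x$.

> **Algorithm 2: Classifying an object $x$**
>
> 1. Choose $a\in[k]$ uniformly and run Gate for $a$. If it does not pass, start over.
> 2. Let $s=\lfloor\log_2(1/h^+)\rfloor$.
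> 3. Using the estimators, toss a coin of bias $2^sq_x(a)/2$.
> 4. Using further runs of Gate, toss a coin of bias $1/(32\cdot2^sW_x(a))$.
> 5. If both coins show heads, predict $a$. Otherwise start over.

The gate passes with probability within a constant factor of $q_x(a)$, and the two coins cancel the unknown factor. Section 5.3 shows how to toss them without knowing their biases.

## 5 Approximation guarantee

Our main result is that the optimal error can be matched at a logarithmic increase in cost.

**Theorem 1.** *Given an instance and a budget $B$, one can compute in expected polynomial time a two-tree mixture with expected cost $O(k\log n)\,B$ and error at most $\min\{\operatorname{err}(T):c(T)\le B\}$.*

**Theorem 2.** *Given also an impurity as in Section 3, one can compute in expected polynomial time a mixture of a tree and one of its prunings with expected cost $O(\log^2n)\,B$ and expected impurity at most $\min\{\operatorname{imp}(T):c(T)\le B\}$.*

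The next corollary extends the comparison to random trees, and removes the coin for the cost-complexity objective.

**Corollary 3.** *For some $\beta=O(k\log n)$, one can compute in expected polynomial time a list of trees with the following properties.*

*(a) For every random tree $T^*$, some mixture of two listed trees has error at most $\operatorname{err}(T^*)$ and cost at most $\beta\,c(T^*)$.*

*(b) For every $\lambda\ge0$, some single listed tree $T$ satisfies*

$$
\operatorname{err}(T)+\frac\lambda\beta\,c(T)\le\min_{T^*}\big(\operatorname{err}(T^*)+\lambda\,c(T^*)\big).
$$

*The same holds for impurity, with $\beta=O(\log^2n)$.*

We repeatedly use the following *two-tree reduction*. Given a distribution on a finite list of trees, minimize the mean error (or impurity) over distributions on the list that have no larger mean cost. This linear program has two constraints besides non-negativity, so a basic optimal solution uses at most two trees.

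*Proof of Corollary 3.* Let $c_{\max}$ be the largest test cost. List the best single leaf, and the trees returned by Theorem 1 for all powers of two $B\in[1,2nc_{\max}]$. After deleting tests that do not split their cell, any tree is either a leaf or has cost in $[1,nc_{\max}]$. Rounding its cost up to a power of two proves (a) for deterministic $T^*$. Averaging and the two-tree reduction give (a) in general. For (b), apply (a) to the minimizer and take the better of the two trees. For impurity, use Theorem 2. ∎

**Remark 1.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor in Theorem 1 cannot be $o(\log n)$, even for two classes and unit costs. This follows from the usual reduction from set cover. Given $N$ elements, create one object of class 1 per element and one membership test per set. Add $N$ objects of class 2 that belong to no set. A cover of size $r$ gives an error-free tree of cost at most $r$. Conversely, in an error-free tree $T$, the tests applied to class 2 form a cover of size at most $2c(T)$. An error-free mixture consists of error-free trees. Trying all $B\in[N]$ would therefore approximate set cover within $o(\log N)$, which is NP-hard (Dinur and Steurer 2014).

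### 5.1 Analysis of the splitting process

The key property is that the cell of $x$ shrinks whenever its average prediction is far from $q_x$.

**Lemma 4.** *For every object $x$, the process $\exp(R_t-H_t)$ is a supermartingale. Consequently:*

*(a) For a stopping time $\sigma$, let $Z=\sup_{t\ge\sigma}\big[(R_t-R_\sigma)-(H_t-H_\sigma)\big]$, with $Z=0$ if $\sigma=\infty$. Then $\Pr[Z\ge u]\le\exp(-u)$ for all $u>0$.*

*(b) Let $G$ be the maximum of $R_\infty$ over all objects. Then $\mathbb E\exp(G)\le n^2$, and so $\mathbb EG\le2\ln n$.*

*(c) If $x$ and $y$ share a cell at time $t>0$, then $\|q_x-q_y\|\le2G/t$.*

*Proof.* While the cell of $x$ is $S$, its size decreases at the expected rate

$$
\sum_e r_S(e)\,\big|\{y\in S:e(y)\ne e(x)\}\big|=\frac2{|S|}\sum_{y,w\in S}\ \sum_{e:\,e(x)\ne e(y)}z_{w,e}.
$$

By symmetry in $y$ and $w$, this equals $1/|S|$ times the sum of the right side of (3) over all $y,w\in S$. It is therefore at least

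$$
\sum_{y\in S}\|q_x-q_y\|\ge|S|\,\|q_x-m_t\|.
$$

Hence $|S_t|\exp(R_t)$ has non-positive drift. The cells form a finite Markov chain and $R_t\le t$, so this process is a supermartingale. Dividing by $n$ gives the first claim.

Part (a) is the maximal inequality for non-negative supermartingales, applied from time $\sigma$. Since $H_t\le\ln n$, each object has $\mathbb E\exp(R_\infty)\le n$. Summing over objects and applying Jensen's inequality gives (b). In (c), the two objects have the same cell averages up to time $t$. By the triangle inequality, their two values of $R_t$ sum to at least $t\|q_x-q_y\|$. ∎

The next lemma converts time into cost.

**Lemma 5.** *Suppose that a run is stopped by a rule depending only on its observed history and on independent randomness. If its expected duration is at most $L$ for every object, then its expected cost is at most $2LB$.*

*Proof.* Couple the runs of all objects through one execution of Algorithm 1 and the same auxiliary randomness. At any time, the objects of a cell are either all stopped or all active. An active cell $S$ generates expected cost at the rate

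$$
\frac{|S|}n\sum_e r_S(e)c(e)\le\frac2n\sum_{w\in S}b_w.
$$

Summing over active cells and integrating over time gives at most $\frac2n\sum_wb_wL\le2LB$. ∎

### 5.2 Proof of Theorem 2

Take an optimal solution $(q,z)$ and let $\Gamma=\ln(4n^2)$. Execute Algorithm 1. For $1\le j\le J$, let $T_j$ be the tree at time $2^{j+1}\Gamma$. Let $T_{J+1}$ be obtained by completing the leaves of $T_J$. Every test in $T_{J+1}$ splits its cell, so $c(T_{J+1})\le n^2B$.

By Lemma 4(b), $G\le\Gamma$ with probability at least $3/4$. In that case Lemma 4(c) gives

$$
\|q_x-q_y\|\le2^{-j}\quad\text{whenever }x,y\text{ share a leaf of }T_j,\ j\le J. \tag{4}
$$

By Lemma 5 and Markov's inequality, with probability at least $3/4$,

$$
\sum_{j=1}^J2^{-j}c(T_j)\le16\,\Gamma JB. \tag{5}
$$

Repeat until (4) and (5) both hold. Consider the random tree that equals $T_j$ with probability $2^{-j}$ for $j\le J$, and equals $T_{J+1}$ with probability $2^{-J}$. Its cost is at most $(16\Gamma J+1)B=O(\log^2n)B$.

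We choose leaf vectors so that the expected output on each $x$ is $q_x$. Fix a coordinate $\kappa$. Let $\eta_0=0$, and let $\eta_j$ be the smaller of $\eta_{j-1}+2^{-j}$ and the minimum of $q_y(\kappa)$ over the leaf of $x$ in $T_j$. The value $\eta_j$ depends only on this leaf. By induction and (4), all values in the leaf lie in $[\eta_j,\eta_j+2^{-j}]$, and $0\le\eta_j-\eta_{j-1}\le2^{-j}$.

Let $T_j$ output $2^j(\eta_j-\eta_{j-1})$ in coordinate $\kappa$, and let $T_{J+1}$ output $2^J(q_x(\kappa)-\eta_J)$. These outputs are constant on leaves and lie in $[0,1]$. Their expectation telescopes to $q_x(\kappa)$.

The expectation of (1) is thus $\mathrm{LP}$, and so the expected impurity is at most $\mathrm{LP}$. The trees are nested, so the two-tree reduction yields a tree and one of its prunings. ∎

### 5.3 Proof of Theorem 1

The proof above pays $O(\log n)B$ at each of $J$ scales. We now show that Algorithm 2 pays this amount only once per class. In Lemmas 6–9 we fix an object $x$ and a class $a$, and abbreviate $q=q_x(a)$ and $W=W_x(a)$. The cost of a subroutine is averaged over its randomness and over all objects.

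**Lemma 6.** *For all $j\ge0$ we have $\mathbb E|Q_j-q|\le2^{-j}/50$. Moreover, $\sum_{j\ge0}2^{-j}c(\mathrm{Est}_j)=O(\log n)B$.*

*Proof.* For $j\ge J$ the estimate is exact, and these terms contribute at most $2B$ to the sum. For $j<J$, let $\Delta_j=H_{\sigma_{j+1}}-H_{\sigma_j}$, and let $Z$ be as in Lemma 4(a) with $\sigma=\sigma_j$. Then

$$
|Q_j-q|\le\frac{\Delta_j+Z}{100\cdot2^j(1+\Delta_j)}\le\frac{1+Z}{100\cdot2^j},
$$

and $\mathbb EZ\le1$. Along every path,

$$
\sum_{j<J}2^{-j}\sigma_{j+1}=100\sum_{j<J}\sum_{i\le j}2^{i-j}(1+\Delta_i)\le200\,(J+\ln n).
$$

Now apply Lemma 5 to the rule that stops at $\sigma_{j+1}$ with probability $2^{-j-1}$ for each $j<J$, and otherwise stops at time 0. ∎

**Lemma 7.** *We have $q/4\le W\le q$ and $c(\mathrm{Gate})=O(\log n)B$.*

*Proof.* Define $\tau$, $U_\tau$ and $h^-$ on the run that never quits. Then $W=\mathbb E\min\{U_\tau,h^-\}$. The final cell is flat and contains $x$, so $q/2\le h^-\le q$. In particular, $W\le q$.

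For the lower bound, assume $q>0$. Let $\sigma$ be the first time $t\le\tau$ with $U_t\le q$, and let $\sigma=\infty$ if there is none. If $\sigma=\infty$, then $U_\tau>q$. Otherwise $U_\sigma>q/2$, and another halving requires $Y$ to rise by 1 above $Y_\sigma$. For $t\in[\sigma,\tau]$ we have $U_t-m_t(a)\le\|q_x-m_t\|$, and hence

$$
Y_t-Y_\sigma\le(R_t-R_\sigma)-(H_t-H_\sigma).
$$

By Lemma 4(a), another halving has probability at most $\exp(-1)<1/2$. Thus $U_\tau>q/2$ with probability at least $1/2$, which gives $W\ge q/4$.

We turn to the cost. By Lemma 4(c), the values in the cell are eventually equal, so $\tau$ is finite almost surely. If $q>0$ and $t>6G/q$, all values in the cell are within $q/3$ of $q$, and the cell is flat. Hence $q\tau\le6G$. Given the path, the gate is active at time $t<\tau$ with probability $U_t$. Since $Y_\tau\le J$, its expected duration is

$$
\mathbb E\int_0^\tau U_t\,dt=\mathbb E\Big[Y_\tau+H_\tau+\int_0^\tau m_t(a)\,dt\Big]\le J+\ln n+\mathbb E[q\tau+G]\le J+15\ln n .
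$$

Lemma 5 bounds the cost of the run. The completion takes place only if $\xi<2^{-J}$, so it adds at most $B$. ∎

To toss the two coins we use one external result. A *$\theta$-coin* shows heads with probability $\theta$. Huber (2016, Theorem 1) proves the following. For known $C>1$ and $\epsilon>0$, and unknown $\theta$ with $C\theta\le1-\epsilon$, a $C\theta$-coin can be simulated exactly with at most $9.5\,C/\epsilon$ tosses of a $\theta$-coin in expectation. For $C\le1$, one toss suffices.

A *sample of $\theta$* is a random variable in $[-1,1]$ with mean $\theta$. Appendix C derives the following operations from Huber's theorem.

**Lemma 8.** *Fix constants $C\ge1$ and $\gamma>0$. Each of the following can be done exactly, with a constant expected number of independent inputs.*

*(a) From samples of $\theta$, where $\gamma\le C\theta\le1/2$, toss a $C\theta$-coin.*

*(b) From a $\theta$-coin, where $\theta\ge2\gamma$, toss a $(\gamma/\theta)$-coin.*

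*(c) From complex random variables in the unit disc with mean $v$, where $\operatorname{Re}v\ge1/2$, produce a sample of $(\arg v)/8$.*

The estimators are biased and occasionally far off, so their differences do not directly give small, bounded corrections. We get around this by reading the estimates as angles.

**Lemma 9.** *Suppose that the gate has passed. Step 3 of Algorithm 2 can be implemented with $O(2^{-j}/q)$ expected calls to $\mathrm{Est}_j$ for each $j$. Step 4 can be implemented with $O(1/q)$ expected calls to Gate.*

*Proof.* We have $h^+/2\le q\le h^+$ and $h^+>0$. Together with Lemma 7, this gives

$$
1/4<2^sq\le1,\qquad 1/16<2^sW\le1 .
$$

*Step 4.* A fresh run of the gate is a $W$-coin. Huber's theorem gives a $(2^sW/2)$-coin with $O(2^s)=O(1/q)$ runs. Lemma 8(b) with $\gamma=1/64$ turns it into the required coin.

*Step 3.* Let $u_j=\mathbb E\exp(\mathrm i\,2^jQ_j)$, where $\mathrm i^2=-1$. By Lemma 6, $|u_j-\exp(\mathrm i\,2^jq)|\le1/50$. We can therefore write

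$$
u_j=|u_j|\exp\big(\mathrm i(2^jq+\delta_j)\big),\qquad|\delta_j|\le1/40,
$$

with $\delta_j=0$ for $j\ge J$. Put $v_j=u_j^2\,\overline{u_{j+1}}$. The unknown $q$ cancels in this product, so that

$$
|v_j-1|\le3/50,\qquad\arg v_j=2\delta_j-\delta_{j+1}.
$$

Also, $\operatorname{Re}u_s\ge\cos1-1/50>1/2$ and $\arg u_s=2^sq+\delta_s$. The errors $\delta_j$ now telescope:

$$
2^sq=\arg u_s-\sum_{j\ge s}2^{s-j-1}\arg v_j. \tag{6}
$$

One call to $\mathrm{Est}_s$ yields a unit complex number with mean $u_s$. Two calls to $\mathrm{Est}_j$ and one to $\mathrm{Est}_{j+1}$ yield one with mean $v_j$. So Lemma 8(c) applies to every term of (6).

With probability $1/2$, output a sample of $(\arg u_s)/8$. With probability $2^{s-j-2}$, for each $j\ge s$, output a sample of $-(\arg v_j)/8$. By (6), the result is a sample of $2^sq/16$. Lemma 8(a) with $C=8$ and $\gamma=1/8$ gives a $(2^sq/2)$-coin. The expected number of calls to $\mathrm{Est}_j$ is $O(2^{s-j})=O(2^{-j}/q)$. ∎

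Combining the lemmas shows that the rounding is exact.

**Theorem 10.** *Let $(q,z)$ be feasible for the relaxation, with every $q_x$ a distribution on $[k]$. Algorithm 2 defines a random tree of expected cost $O(k\log n)B$ that predicts class $a$ on object $x$ with probability exactly $q_x(a)$. The tree can be sampled in expected polynomial time.*

*Proof.* Consider a round on object $x$ in which class $a$ is chosen, and use the abbreviations above. If $q=0$, the gate never passes. Otherwise, given that it passes, both coins show heads with probability $q/(64W)$, whatever the value of $s$. In either case the round succeeds with probability $q_x(a)/64$. Hence the prediction has distribution $q_x$. The expected number of rounds is $64k$, and each class is chosen 64 times in expectation.

The gate passes with probability $W\le q$. By Lemma 9, a round therefore makes $O(1)$ expected calls to Gate and $O(2^{-j})$ expected calls to $\mathrm{Est}_j$, with constants independent of $x$. Each call uses fresh randomness, and the decision to make it depends only on the past. So the expected cost of the round on $x$ is

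$$
O\Big(c(\mathrm{Gate},x)+\sum_{j\ge0}2^{-j}c(\mathrm{Est}_j,x)\Big).
$$

By Lemmas 6 and 7, its average over $x$ is $O(\log n)B$. Summing over classes gives the cost bound.

To sample a tree, run Algorithm 2 on all $n$ objects with the same random numbers. Each action then depends only on earlier test outcomes, so the $n$ paths form a decision tree. Outcomes taken by no object lead to arbitrary leaves. Each object makes $O(k)$ subroutine calls in expectation, and each call has fewer than $n$ splits and $O(J)$ other events. ∎

It remains to pass to two explicit trees without incurring sampling error.

*Proof of Theorem 1.* Apply Theorem 10 to an optimal solution. The random tree has error $\mathrm{LP}$ and cost at most $\alpha B$, where $\alpha=O(k\log n)$. Let $\varepsilon=\lceil n\,\mathrm{LP}\rceil/n$. Errors of trees are multiples of $1/n$, so $\varepsilon$ is at most the optimum of Problem 1.

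Sample $16n^2$ trees independently. By Chebyshev's inequality, their mean error exceeds $\varepsilon+1/(2n)$ with probability at most $1/16$. By Markov's inequality, their mean cost exceeds $2\alpha B$ with probability at most $1/2$. Repeat until neither happens, and apply the two-tree reduction. We obtain trees with errors $\varepsilon_1\ge\varepsilon_2$ and weights $1-\theta$ and $\theta$.

If $\varepsilon_1\le\varepsilon$, we are done. Otherwise, integrality gives $\varepsilon_1\ge\varepsilon+1/n$ and $\varepsilon_2\le\varepsilon$. Then

$$
\theta(\varepsilon_1-\varepsilon_2)\ge\varepsilon_1-\varepsilon-\frac1{2n}\ge\frac{\varepsilon_1-\varepsilon}2 .
$$

Replacing $\theta$ by $\min\{1,2\theta\}$ brings the error to at most $\varepsilon$ and at most doubles the cost. ∎

**Remark 2.** Theorem 10 preserves every linear function of the predictions. One may therefore add linear constraints to the relaxation, such as a cap on the false-positive rate or equal acceptance rates across groups. The random tree of Theorem 10 satisfies all of them exactly.

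## 6 Conclusion

We showed that, when complexity is measured by expected cost, the optimal accuracy of decision trees can be matched in polynomial time. For a fixed number of classes, the price is the same logarithmic factor that is unavoidable for error-free trees.

Three questions remain. The first is whether the coin in Theorem 1 can be removed for a prescribed budget; we remove it only for the cost-complexity objective. The other two are whether the factor $k$ in Theorem 1 and the second logarithm in Theorem 2 are necessary.

## Appendix A: Pairwise constraints are too weak

The adversary method suggests using $\|q_x-q_y\|\le\sum_{e:\,e(x)\ne e(y)}\min\{z_{x,e},z_{y,e}\}$ in place of (3). Take objects $y_1,\dots,y_{n-1}$ of one class and an object $x$ of another. Let the unit-cost test $e_i$ be positive only on $y_i$.

An error-free tree applies all tests to $x$, and $y_i$ follows $x$ until $e_i$ is applied. Its expected cost is thus $\Omega(n)$. The pairwise constraints allow zero error at cost less than 2: set $z_{x,e_i}=z_{y_i,e_i}=1$ and all other test variables to zero. In contrast, (3) forces $z_{y_j,e_i}+z_{y_i,e_j}\ge1$ for all $i,j$, and hence cost $\Omega(n)$.

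## Appendix B: Decomposable impurity is a minimum of linear losses

Let $F$ be the set of fractions in $[0,1]$ with denominator at most $n$. All class proportions lie in $F$, and $|F|=O(n^2)$. The piecewise-linear interpolation of $\varphi_a$ on $F$ is concave. Hence there are $\mu_a$, $\nu_a$ and $\omega_{a,\rho}\ge0$ with

$$
\varphi_a(\pi)=\mu_a+\nu_a\pi-\sum_{\rho\in F}\omega_{a,\rho}\max\{\pi-\rho,0\}\qquad\text{for all }\pi\in F.
$$

Set $I=[k]\times F$ and

$$
g_x(a,\rho)=\omega_{a,\rho}\big(\mathbf 1[\ell(x)=a]-\rho\big),\qquad g_0=\sum_a\big(\mu_a+\nu_a\pi_a(X)\big).
$$

For a leaf $S$ we have $\sum_{x\in S}g_x(a,\rho)=|S|\,\omega_{a,\rho}(\pi_a(S)-\rho)$. So (1) is minimized by setting coordinate $(a,\rho)$ of the leaf vector to 1 if $\pi_a(S)>\rho$, and to 0 otherwise. The resulting value is $\operatorname{imp}(T)$.

## Appendix C: Proof of Lemma 8

(a) Given a sample $V$, show heads with probability $(1-V)/2$. This is a $\frac{1-\theta}2$-coin. Since $1-\theta\le1-\gamma/C$, Huber's theorem lets us double its bias. Exchanging heads and tails gives a $\theta$-coin. A second application multiplies the bias by $C$.

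(b) Since $(1-\theta)/(1-\gamma)\le1-\gamma$, Huber's theorem gives a coin of bias $(1-\theta)/(1-\gamma)$. Draw an integer $N\ge0$ with probability $\gamma(1-\gamma)^N$, and show heads if $N$ tosses of that coin all do. This has probability $\gamma\sum_{N\ge0}(1-\theta)^N=\gamma/\theta$.

(c) Write $v=v_1+\mathrm iv_2$. Since $v_1>0$,

$$
\arg v=\int_0^1\frac{v_1v_2}{v_1^2+t^2v_2^2}\,dt .
$$

Draw $t$ uniformly from $[0,1]$. Products of real and imaginary parts of independent inputs give samples of $v_1v_2$, $v_1^2$ and $v_2^2$. They therefore also give samples of $\theta=(v_1^2+t^2v_2^2)/2\in[1/8,1/2]$. Part (a) yields a $\theta$-coin, and part (b) with $\gamma=1/16$ yields a coin of bias $1/(8(v_1^2+t^2v_2^2))$. Output an independent sample of $v_1v_2$ on heads, and 0 on tails. The mean is $(\arg v)/8$. ∎
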